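\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Hs}{\widetilde{H}_{\max}}

\title{One-shot purity distillation with noisy operations and one-way communication: matching bounds without borrowed pure states}
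\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a dimension-independent term, how much local purity can be distilled from one copy of a bipartite state by local noisy operations and unbounded one-way classical communication. The answer is the hypothesis-testing relative entropy $P_\eps$ between the state and white noise, restricted to one-way tests. No protocol with infidelity $\eps$ yields more than $P_\eps$ net pure qubits, however many it borrows. With infidelity $\eps+\delta$, a protocol that uses maximally mixed ancillas and borrows no pure state yields at least $P_\eps-\log\frac1\delta-\log\log\frac2\delta-4$. For qubit registers, a protocol without mixed ancillas yields at least $P_\eps-\log\frac1\delta-6$ and borrows at most $\log\frac1\delta+5$ pure qubits. We show that in the worst case one kind of ancilla or the other is needed. The characterization extends to several senders who each send one message to a common receiver.
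\end{abstract}

\section{Introduction}

Resetting a register to a pure state costs work \cite{Lan}, so pure states are a resource in thermodynamics. The theory of noisy operations \cite{HHO,GMN} keeps account of them: unitaries, maximally mixed ancillas and discarding are free, and pure qubits are counted. The distributed version of the problem was introduced in \cite{OHHH,HHH}. There Alice and Bob share a state $\rho^{AB}$, communicate through a dephasing channel, and try to produce as many local pure qubits as they can.

Devetak \cite{Dev} solved the i.i.d.\ problem with one-way communication, allowing Alice to borrow pure qubits that are subtracted from the yield. The optimal rate is
\begin{equation}\label{eq:dev}
\kappa_\infty(\rho)=\log d_Ad_B-H(A)_\rho-H(B)_\rho+\lim_{n\to\infty}\frac1n\max_{\Lambda}I(X:B^n),
\end{equation}
where $\Lambda$ is a rank-one POVM on $A^n$ with outcome $X$. He noted that the loan can be avoided when $\rho^A$ is not maximally mixed. Krovi and Devetak \cite{KD} treated bounded communication.

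Chakraborty, Nema and Buscemi \cite{CNB} gave a one-shot counterpart of \eqref{eq:dev}. Their main theorem is that the rate
\begin{equation}\label{eq:cnb}
\log d_Ad_B-\Hs^{O(\eps^2)}(A)-\Hs^{\eps}(B)+\max_\Lambda I_H^{O(\eps^{1/4})}(X:B)-O(\log\tfrac1\eps)-O(1)
\end{equation}
is achievable with an error that is a power of $\eps$. (The entropic quantities are defined in Appendix~\ref{app:ent}.) Their protocol borrows a register whose size grows with the system. The strongest later result that we know is due to Buscemi, Chakraborty, Jain, Nema and Sen \cite{BCJNS}. They treat bounded communication as well, reduce the loan to $O(\log\frac1\eps)$ qubits when communication is unbounded, and prove upper bounds that nearly match their rates. Like \eqref{eq:cnb}, their bounds are sums of separately smoothed entropies. Achievable rates for two senders and one receiver are given in \cite{AP} and, in the one-shot setting, in \cite{BP}.

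In this paper the upper and the lower bound are the same quantity, at every error level, and the lower bound needs no loan.

\subsection{The Task}

All systems are finite-dimensional, $\log$ is in base 2, and $\pi$ denotes the maximally mixed state.

\begin{definition}[One-way code]\label{def:code}
A one-way local purity distillation code for $\rho^{AB}$ consists of:
\begin{enumerate}
\item borrowed registers $C_A,C_B$ in the state $\ket0$, and registers $K_A,K_B$ in the state $\pi$;
\item a unitary $U:AC_AK_A\to A_pA_gX$ applied by Alice;
\item a completely dephasing channel that carries $X$ to Bob;
\item a unitary $V:XBC_BK_B\to B_pB_g$ applied by Bob.
\end{enumerate}
If $\sigma$ is the final state of $A_pB_p$, the \emph{error} is $1-\bra{00}\sigma\ket{00}$. The \emph{rate} is
\[
R=\log d_{A_p}d_{B_p}-\log d_{C_A}d_{C_B}.
\]
The code is \emph{catalyst-free} if $C_A$ and $C_B$ are trivial. It is \emph{unitary} if $K_A$, $K_B$, $C_B$ and $A_g$ are trivial. We write $\kappa_\eps(\rho)$ for the supremum of the rates of all codes with error at most $\eps$, and $\kappa^0_\eps(\rho)$ for the supremum over catalyst-free ones.
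\end{definition}

Unitary codes have the format defined in \cite{Dev,CNB}. Catalyst-free codes use only local noisy operations and one message.

\begin{remark}
Classical randomness does not enlarge the set of achievable rates, even for given ancilla sizes. The error is affine, so the random choices can be fixed without increasing it. Refs.~\cite{Dev,CNB,BCJNS} measure the error by $\norm{\sigma-\kb{00}}_1$. For a code with error $\eps$ this norm lies in $[2\eps,2\sqrt\eps]$. It equals $2\eps$ if the parties dephase their outputs, which is a noisy operation.
\end{remark}

\begin{definition}[One-way tests]\label{def:test}
A one-way test is an operator $T=\sum_x\Lambda_x^A\otimes T_x^B$ with $\Lambda_x\ge0$, $\sum_x\Lambda_x\le\I$ and $0\le T_x\le\I$. For $\eps\in[0,1)$ let
\[
P_\eps(\rho):=-\log\min\bigl\{\Tr[T\pi^{AB}]\;:\;T\text{ a one-way test},\ \Tr[T\rho]\ge1-\eps\bigr\}.
\]
\end{definition}

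The minimum is attained, because Carath\'eodory's theorem, applied to the pairs $(\Lambda_x,\Lambda_x\otimes T_x)$, bounds the number of terms. Completing $\{\Lambda_x\}$ to a POVM and refining it gives
\[
P_\eps(\rho)=\max_{\Lambda}D_H^\eps\bigl((\Lambda\otimes\mathrm{id})(\rho^{AB})\,\big\|\,(\Lambda\otimes\mathrm{id})(\pi^{AB})\bigr),
\]
where $\Lambda^{A\to X}$ ranges over rank-one POVMs, as in \eqref{eq:cnb}. Owari and Hayashi studied this testing problem for pure states \cite{OH,HO}.

\subsection{Results}

\begin{theorem}[One-way local purity distillation]\label{thm:main}
Let $\rho^{AB}$ be a state, and let $\eps\ge0$ and $\delta>0$ satisfy $\eps+\delta<1$.
\begin{enumerate}
\item[(i)] $\kappa_\eps(\rho)\le P_\eps(\rho)$.
\item[(ii)] $\kappa^0_{\eps+\delta}(\rho)\ge P_\eps(\rho)-\log\frac1\delta-\log\log\frac2\delta-4$.
\item[(iii)] If $d_A$ and $d_B$ are powers of two, there is a unitary code with error at most $\eps+\delta$ and rate at least $P_\eps(\rho)-\log\frac1\delta-6$. It borrows at most $\log\frac1\delta+5$ qubits and sends at most $\Hs^{\delta^2/16}(A)_\rho+\log\frac1\delta+6$ bits.
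\end{enumerate}
\end{theorem}

By (i) and (ii), any code can be replaced by a catalyst-free one, at the price of $\delta$ in the error and $O(\log\frac2\delta)$ in the rate. The message in (ii) is longer than in (iii): it has $O(\frac1\delta\log\frac2\delta\,\log\frac{2d_A}{\delta})$ bits. The assumption on the dimensions in (iii) only serves to make registers factorize. Proposition~\ref{prop:old} shows that the theorem recovers \eqref{eq:cnb}, and Example~\ref{ex} shows that the improvement can be arbitrarily large.

Part (ii) uses mixed ancillas and part (iii) uses pure ones. In general Alice cannot give up both.

\begin{theorem}[Ancillas are necessary]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\eps\in(0,\frac12]$, let $c\ge1$ be an integer, and put $\delta=\eps/(32c)^2$. For every sufficiently large $d$ there is a state $\rho^{AB}$ with $d_A=2d$, $d_B=4cd$ and $P_\eps(\rho)\ge\log d_B$, such that every code with error at most $\eps+\delta$ and rate $R$ satisfies:
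\begin{enumerate}
\item[(a)] if $d_{C_A}\le c$, then $R\le2\log d_{K_A}+4\log c+C_0$;
\item[(b)] if $K_A$ is trivial, then $R<P_\eps(\rho)-\log c$.
\end{enumerate}
\end{theorem}

For fixed $\eps$ we have $\log c=\frac12\log\frac1\delta-O(1)$. As worst-case bounds, the loan and the loss of rate in Theorem~\ref{thm:main}(iii) are therefore optimal up to a factor of two in the leading term. On these states a catalyst-free code that attains (ii) needs $\frac12\log d_A-O_{\eps,\delta}(1)$ maximally mixed qubits on Alice's side. Ours uses $O_\delta(\log d_A)$.

Ref.~\cite{CNB} leaves the multi-party case open. Suppose that $s$ senders hold $A_1,\dots,A_s$. Each acts as Alice does in Definition~\ref{def:code}, and Bob applies his unitary to his own registers and all $s$ messages. The error and the rate count the outputs and loans of all parties. Tests now have the form $\sum_{x_1,\dots,x_s}\Lambda^1_{x_1}\otimes\dots\otimes\Lambda^s_{x_s}\otimes T_{x_1\dots x_s}$, and $P_\eps$ is defined as before. Its minimum is again attained, by treating one sender at a time.

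\begin{theorem}[Several senders]\label{thm:multi}
In this model, for every state $\rho^{A_1\dots A_sB}$ and all $\eps\ge0$, $\delta>0$ with $\eps+\delta<1$,
\[
\kappa_\eps(\rho)\le P_\eps(\rho),\qquad
\kappa^0_{\eps+\delta}(\rho)\ge P_\eps(\rho)-s\log\Bigl(\frac{8s}\delta\log\frac{2s}\delta\Bigr)-1 .
\]
\end{theorem}

Finally, with noisy operations the rate \eqref{eq:dev} needs no loan even when $\rho^A$ is maximally mixed. A recent theorem on entanglement cost \cite{WBKBK,Sch} supplies the matching strong converse.

\begin{corollary}[The i.i.d.\ limit]\label{cor:iid}
For every $\rho^{AB}$ and every $\eps\in(0,1)$,
\[
\lim_{n\to\infty}\tfrac1n\kappa^0_\eps(\rho^{\otimes n})=\lim_{n\to\infty}\tfrac1n\kappa_\eps(\rho^{\otimes n})=\kappa_\infty(\rho).
\]
\end{corollary}

Section~\ref{sec:over} explains the ideas, and Section~\ref{sec:tech} states the technical lemmas. Section~\ref{sec:prot} proves Theorems~\ref{thm:main} and~\ref{thm:multi} and Corollary~\ref{cor:iid}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The lemmas are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists open problems. The appendices contain the facts we quote and the comparison with \eqref{eq:cnb}.

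\section{Overview of the purity distillation protocol}\label{sec:over}

A single party distills purity by finding a subspace of small relative dimension that carries most of the state \cite{HHO,GMN}. Our Bob does this once, on the message and $B$ together. The bound \eqref{eq:cnb} instead adds the yields of three stages, and this can lose almost everything.

\begin{example}\label{ex}
Let $d_A=d_B=d$ and $\rho=\frac12(\kb0\otimes\pi+\pi\otimes\kb0)$. The projector onto its support is a one-way test of trace $2d-1$, so $P_0(\rho)\ge\log d-1$. Suppose that all smoothing parameters in \eqref{eq:cnb} are at most $\frac14$. Then both max-entropies are at least $\log d-1$. Since $\rho\le2\rho^A\otimes\rho^B$, the term $I_H$ is at most $\log\frac83$ for every POVM. So \eqref{eq:cnb} is below $4$ for every $d$.
\end{example}

\subsection{A protocol that fails}

Take an optimal test $\sum_x\Lambda_x\otimes T_x$, with $\Lambda_x$ of rank one and $T_x$ a projector. Alice could implement $\Lambda$ by a Naimark dilation and send $x$. Bob could then compress onto the range of $\sum_x\kb x\otimes T_x$.

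There are two problems. First, Bob's garbage has dimension $\sum_x\rank T_x$, while $P_\eps$ counts $\sum_x\Tr\Lambda_x\cdot\rank T_x$, and the weights $\Tr\Lambda_x$ may be tiny. Second, the dilation needs a pure ancilla. A maximally mixed $L$-dimensional ancilla has the required value $0$ only with probability $1/L$.

\subsection{Two repairs}

For the first problem we sample outcomes in proportion to $\Tr\Lambda_x$ and renormalize. This gives a POVM with $Ld_A$ outcomes and costs $O(1/L)$ in the error. Sampling from a POVM is the idea behind Winter's measurement compression \cite{Win}, which \cite{Dev,CNB,BCJNS} all use. Related simulations of POVMs with a small pure ancilla appear in \cite{SMO,KO}. We need to preserve only one acceptance probability and one cost, and for this a second-moment estimate suffices.

For the second problem, Alice takes about $L\ln\frac2\delta$ maximally mixed copies of the whole input of the dilation, ancilla included. Very likely one of the ancillas has the value $0$. She cannot move that ancilla to a fixed place, since this would create purity from noise. She can, however, move her system next to it by a controlled swap. She then measures every copy and sends all the outcomes. Bob receives a list that contains the true outcome among decoys, and he compresses onto the sum of the corresponding subspaces. The decoys were made from free noise, so the rate drops only by the logarithm of the length of the list. The step is reminiscent of rejection sampling and of the convex-split technique \cite{ADJ}, which also hides one register among many.

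\section{Technical lemmas}\label{sec:tech}

The proofs are deferred to Section~\ref{sec:proofs}. We write $[n]=\{1,\dots,n\}$. Rank-one POVMs may contain zero elements, and a substate is a positive operator of trace at most one.

\subsection{Choosing a POVM}

\begin{lemma}\label{lem:thin}
Let $\{w_x\kb{u_x}\}_{x\in\mathcal X}$ be a POVM on a $d$-dimensional system $A$, with unit vectors $u_x$ and $w_x>0$. Let $0\le T_x\le\I$ act on a system $E$, let $r_x\ge0$, and put $T=\sum_xw_x\kb{u_x}\otimes T_x$. Set $T_\bot=0$ and $r_\bot=0$. For every substate $\rho^{AE}$ and every integer $L\ge2$ there are a POVM $\{\kb{v_y}\}_{y\in[Ld]}$ and a map $\xi:[Ld]\to\mathcal X\cup\{\bot\}$ such that
\begin{align}
\sum_y\Tr\bigl[(\kb{v_y}\otimes T_{\xi(y)})\rho\bigr]&\ge\Tr[T\rho]-\frac4{L-1},\label{eq:acc}\\
\frac1{Ld}\sum_yr_{\xi(y)}&\le\frac1d\sum_xw_xr_x.\label{eq:cost}
\end{align}
\end{lemma}

\begin{corollary}\label{cor:thin}
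Let $T$ be a test for $s\ge1$ senders, $\rho$ a substate, and $L\ge2$ an integer. There are rank-one POVMs $\{\Gamma^i_{y}\}_{y\in[Ld_{A_i}]}$ on $A_i$, and projectors $Q_{\mathbf y}$ on $B$ indexed by $\mathbf y=(y_1,\dots,y_s)$, such that
\[
\sum_{\mathbf y}\Tr\bigl[(\Gamma^1_{y_1}\otimes\dots\otimes\Gamma^s_{y_s}\otimes Q_{\mathbf y})\rho\bigr]\ge\Tr[T\rho]-\frac{4s}{L-1},
\]
and the uniform average of $\rank Q_{\mathbf y}/d_B$ over $\mathbf y$ is at most $\Tr[T\pi]$. For $s=1$ the last condition reads $\sum_y\rank Q_y\le L\Tr T$.
\end{corollary}

\subsection{Measuring without a pure ancilla}

\begin{lemma}\label{lem:decoy}
Let $\Gamma=\{\kb{v_y}\}_{y\in[Ld_A]}$ be a POVM on $A$, and let $L,t\ge1$ be integers. There are a maximally mixed register $K$ and a unitary $AK\to A_gY_1\dots Y_t$, with $d_{Y_j}=Ld_A$, with the following property. After discarding $A_g$ and dephasing the $Y_j$, the resulting channel $A\to Y_1\dots Y_t$ is a convex combination $\sum_{j=0}^tp_j\mathcal N_j$ of channels with classical output, where $p_0=(1-1/L)^t$. For each $j\ge1$, the channel $\mathcal N_j$ followed by discarding all registers except $Y_j$ is the measurement $\Gamma$.
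\end{lemma}

\subsection{A frame that cannot be thinned without loss}

\begin{lemma}\label{lem:frame}
There is an absolute constant $a\in(0,1]$ with the following property. Let $L\ge2$ be an even integer, let $d$ be sufficiently large in terms of $L$, and put $m=Ld$ and $\eta=a/L^3$. Then there is an isometry $J:\C^d\to\C^m$ such that
\[
\frac1{dk}\sum_{(j,z)\in\Omega}\norm{(\bra jJ\otimes\I)\ket{\phi_z}}^2\le\frac1L-\frac1{64L^2}
\]
for all integers $k\ge1$ and $n\le mk/2$, all vectors $\phi_1,\dots,\phi_n\in\C^d\otimes\C^k$ with $\sum_z\kb{\phi_z}\le\I$, and all $\Omega\subseteq[m]\times[n]$ with $|\Omega|\le\eta d^2/k$.
\end{lemma}

\section{The purity distillation protocols}\label{sec:prot}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (i).} We read a test off the code. This kind of argument is standard, and it was used for local purity in \cite{SHH}. Given a code with error at most $\eps$, define
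\begin{align*}
\Lambda_x&=\frac1{d_{K_A}}\Tr_{K_A}\bra0^{C_A}U^\dagger\bigl(\kb0^{A_p}\otimes\I^{A_g}\otimes\kb x^X\bigr)U\ket0^{C_A},\\
T_x&=\frac1{d_{K_B}}\Tr_{K_B}\bra{x,0}^{XC_B}V^\dagger\bigl(\kb0^{B_p}\otimes\I^{B_g}\bigr)V\ket{x,0}^{XC_B}.
\end{align*}
Then $T=\sum_x\Lambda_x\otimes T_x$ is a one-way test, and $\Tr[T\rho]=\bra{00}\sigma\ket{00}\ge1-\eps$. The projectors in parentheses have ranks $d_{A_g}$ and $d_{B_g}$, so
\begin{equation}\label{eq:ranks}
\Tr\Lambda_x\le\frac{d_{A_g}}{d_{K_A}},\qquad\sum_x\Tr T_x\le\frac{d_{B_g}}{d_{K_B}}.
\end{equation}
Equating the input and output dimensions of $U$ and of $V$ gives
\begin{equation}\label{eq:G}
\Tr T\le G:=\frac{d_{A_g}d_{B_g}}{d_{K_A}d_{K_B}}=d_Ad_B2^{-R}.
\end{equation}
Hence $\Tr[T\pi]\le2^{-R}$, and so $R\le P_\eps(\rho)$.

\paragraph{Part (ii).} Let $T$ be optimal for $P_\eps(\rho)$. Put
\[
L=\lceil8/\delta\rceil+1\le\frac{10}\delta,\qquad t=\Bigl\lceil L\ln\frac2\delta\Bigr\rceil\le\frac8\delta\log\frac2\delta .
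\]
Corollary~\ref{cor:thin} gives a rank-one POVM $\Gamma$ with $Ld_A$ outcomes and projectors $Q_y$ with $\sum_y\Tr[(\Gamma_y\otimes Q_y)\rho]\ge1-\eps-\delta/2$. The protocol is as follows.
\begin{enumerate}
\item Alice applies the unitary of Lemma~\ref{lem:decoy} and sends $X=Y_1\dots Y_t$. Her output $A_p$ is trivial.
\item Let $\bigvee_jQ_{y_j}$ be the projector onto the sum of the ranges of $Q_{y_1},\dots,Q_{y_t}$, and put
\[
Q^{XB}=\sum_{y_1,\dots,y_t}\kb{y_1\dots y_t}\otimes\bigvee_{j=1}^tQ_{y_j}.
\]
Bob applies Fact~\ref{fact:conc} to $XB$ with this projector.
\end{enumerate}
For $j\ge1$ we have $Q\ge\sum_y\kb y^{Y_j}\otimes Q_y$, with the identity on the other registers. So $Q$ has expectation at least $1-\eps-\delta/2$ in the state $(\mathcal N_j\otimes\mathrm{id})(\rho)$. Since $p_0\le e^{-t/L}\le\delta/2$, its expectation in Bob's actual state is at least $1-\eps-\delta$. In particular $Q\ne0$, and the error is at most $\eps+\delta$.

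The rank of $\bigvee_jQ_{y_j}$ is at most $\sum_j\rank Q_{y_j}$. Averaging uniformly over $y_1,\dots,y_t$ gives
\[
\frac{\rank Q}{d_Xd_B}\le t\Tr[T\pi]=t\,2^{-P_\eps(\rho)}.
\]
By Fact~\ref{fact:conc} the rate is at least $P_\eps(\rho)-\log t-1$, which gives the stated bound. No pure state was borrowed.

\paragraph{Part (iii).} Let $D\le d_A$ be the least power of two with $\log D\ge\Hs^{\delta^2/16}(A)_\rho$. Let $\Pi$ project onto the span $A'$ of $D$ leading eigenvectors of $\rho^A$. For an optimal $T$, the operator $\Pi T\Pi$ is a one-way test on $A'B$ of trace at most $\Tr T$. By Fact~\ref{fact:gentle}, $\Tr[T\,\Pi\rho\Pi]\ge1-\eps-\delta/2$.

Let $L$ be the power of two in $[9/\delta,18/\delta)$, so that $4/(L-1)\le\delta/2$. Apply Corollary~\ref{cor:thin} on $A'B$ to $\Pi T\Pi$ and $\Pi\rho\Pi$. We obtain vectors $v_1,\dots,v_{LD}\in A'$ and projectors $Q_y$ with
\[
\sum_y\kb{v_y}=\Pi,\qquad\sum_y\Tr[(\kb{v_y}\otimes Q_y)\rho]\ge1-\eps-\delta,\qquad\sum_y\rank Q_y\le L\Tr T .
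\]
\begin{enumerate}
\item Take $d_{C_A}=L$, $d_X=LD$ and $d_{A_p}=d_A/D$. For $\psi\in A'$ set
\[
U\ket\psi\ket0=\ket0^{A_p}\sum_y\langle v_y|\psi\rangle\ket y^X .
\]
Let $U$ map $(A')^\perp\otimes\ket0$ isometrically into the orthogonal complement of $\ket0^{A_p}\otimes X$. This is possible because that complement has dimension $L(d_A-D)$. Extend $U$ to a unitary. The event $\{A_p=0,\ X=y\}$ then has POVM element $\kb{v_y}$ on $A$.
\item Let $Q=\sum_y\kb y\otimes Q_y$, which is nonzero. Let $d_{B_g}$ be the least power of two that is at least $\rank Q$. It divides $d_Xd_B$. Bob applies a unitary that maps the range of $Q$ into $\ket0^{B_p}\otimes B_g$.
\end{enumerate}
The error is at most $\eps+\delta$. Since $d_{B_g}<2L\Tr T$, the rate is
\[
\log\frac{d_Ad_B}{d_{B_g}}\ge P_\eps(\rho)-\log2L\ge P_\eps(\rho)-\log\frac{36}\delta .
\]
The bounds on the loan $\log L$ and on the message length $\log LD$ follow from the choice of $L$ and $D$. \qed

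\subsection{Proof of Theorem~\ref{thm:multi}}

For the upper bound, define $\Lambda^i_{x_i}$ for each sender and $T_{x_1\dots x_s}$ for Bob as in part (i). The bounds \eqref{eq:ranks} hold for each party. Multiplying them and counting dimensions gives $\Tr[T\pi]\le2^{-R}$ as before.

For the lower bound, choose $L$ and $t$ as in part (ii), with $\delta/s$ in place of $\delta$. Apply Corollary~\ref{cor:thin} to an optimal test, which costs at most $\delta/2$ in acceptance probability. Sender $i$ applies Lemma~\ref{lem:decoy} to $\Gamma^i$ and sends a list of $t$ outcomes. Given the lists, Bob takes the sum of the ranges of the $t^s$ projectors $Q_{\mathbf y}$ obtained by picking one entry from each list. The resulting projector on $X_1\dots X_sB$ has relative rank at most $t^s2^{-P_\eps(\rho)}$.

Its expectation is at least $1-\eps-\delta/2$ on the output of $\mathcal N_{j_1}\otimes\dots\otimes\mathcal N_{j_s}\otimes\mathrm{id}$ whenever all $j_i\ge1$. The other terms have total weight at most $se^{-t/L}\le\delta/2$. Fact~\ref{fact:conc} now gives a catalyst-free code with error at most $\eps+\delta$ and rate at least $P_\eps(\rho)-s\log t-1$. \qed

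\subsection{Proof of Corollary~\ref{cor:iid}}

Fact~\ref{fact:dev} and Theorem~\ref{thm:main}(i) give $P_{\eps/2}(\rho^{\otimes n})\ge n\kappa_\infty-o(n)$. Part (ii) with $\delta=\eps/2$ then gives $\kappa^0_\eps(\rho^{\otimes n})\ge n\kappa_\infty-o(n)$. Since $\kappa^0_\eps\le\kappa_\eps\le P_\eps$, it remains to bound $P_\eps(\rho^{\otimes n})$ from above.

Let $\psi^{ABE}$ purify $\rho$, and let $E_C$ be the entanglement cost of $\psi^{BE}$. Suppose that $P_\eps(\rho^{\otimes n})\ge n(\kappa_\infty+2\zeta)$ for some $\zeta>0$ and infinitely many $n$. Fix $L$ with $4/(L-1)\le(1-\eps)/2$. For these $n$, Corollary~\ref{cor:thin} and Fact~\ref{fact:dev} give a POVM $\{\kb{v_y}\}$ on $A^n$ and projectors $Q_y$ on $B^n$ with
\begin{equation}\label{eq:sc}
\sum_y\norm{Q_y\phi_y}^2\ge\frac{1-\eps}2,\qquad\sum_y\rank Q_y\le L\,2^{n(H(A)+E_C-2\zeta)}.
\end{equation}
Here $\phi_y=\langle v_y|\psi^{\otimes n}\rangle\in B^nE^n$, so that $\sum_y\kb{\phi_y}=(\psi^{BE})^{\otimes n}$. Put $M=2^{n(E_C-\zeta)}$.

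At most $L2^{n(H(A)-\zeta)}$ outcomes have $\rank Q_y>M$. Their POVM elements sum to an operator that is at most $\I$ and has trace at most $L2^{n(H(A)-\zeta)}$. By the typical subspace theorem their total probability tends to zero.

Let $p$ be the contribution of the other outcomes to the first sum in \eqref{eq:sc}. If $E_C<\zeta$ then $p=0$. If $p>0$, the state $p^{-1}\sum_{y:\rank Q_y\le M}Q_y\kb{\phi_y}Q_y$ is a mixture of vectors of Schmidt rank at most $M$. It can therefore be prepared by LOCC from a maximally entangled state of rank $\lfloor M\rfloor$. By Uhlmann's theorem, with $y$ stored in the purifying register, its fidelity with $(\psi^{BE})^{\otimes n}$ is at least $p/\sqrt p=\sqrt p$. Fact~\ref{fact:ec} forces $p\to0$. Both contributions vanish, which contradicts \eqref{eq:sc}. \qed

\section{The need for ancillas}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
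Put $L=4c$, so that $\delta=\eps/(64L^2)$. Take $J$, $m$ and $\eta$ from Lemma~\ref{lem:frame}, with $d$ so large that also $m/2\le\eta d^2$. Let $A=\C^d\oplus\C^d$ and $B=\C^m$. Let $J$ act on the first summand of $A$, and let $e$ be a unit vector in the second. Define
\[
\tau=\frac1d\sum_{j=1}^mJ^\dagger\kb jJ\otimes\kb j,\qquad
\rho=(1-p)\kb e\otimes\kb1+p\,\tau,\qquad p=\frac\eps{1-1/L}\le\frac23 .
\]
The operator $\kb e\otimes\kb1+d\,\tau$ is a one-way test of trace $d+1\le d_A$. By the Cauchy--Schwarz inequality,
\[
d\Tr\tau^2=\frac1d\sum_j\bra jJJ^\dagger\ket j^2\ge\frac dm=\frac1L .
\]
So this test accepts $\rho$ with probability at least $1-p+p/L=1-\eps$. Hence $P_\eps(\rho)\ge\log d_B$.

Now take a code with error at most $\eps+\delta$. Let $T_x$, $T$ and $G$ be as in the proof of Theorem~\ref{thm:main}(i), and put $k=d_{K_A}$. From $1-\eps-\delta\le1-p+p\Tr[T\tau]$ and $p>\eps$ we get
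\begin{equation}\label{eq:good}
\Tr[T\tau]\ge\frac1L-\frac\delta p>\frac1L-\frac1{64L^2}.
\end{equation}
Let $z=(g,x)$ run over a product basis of $A_gX$, with $x$ in the dephasing basis. Let $\phi_z$ be the component of $\bra0^{C_A}U^\dagger\ket{0,g,x}$ in the first summand $\C^d\otimes K_A$ of $AK_A$. Then $\sum_z\kb{\phi_z}\le\I$, and
\[
\Tr[T\tau]=\frac1{dk}\sum_{j,z}b_{jz}\norm{(\bra jJ\otimes\I)\ket{\phi_z}}^2,\qquad b_{jz}:=\bra jT_x\ket j\in[0,1].
\]
By \eqref{eq:ranks}, $\sum_{j,z}b_{jz}\le kG$. So for any integer $\ell\ge kG$, the weighted sum is at most the sum of the $\ell$ largest squared norms (or of all of them, if there are fewer).

(a) If $d_{C_A}\le c$, the number of indices $z$ is at most $d_Ack=mk/2$. Lemma~\ref{lem:frame} contradicts \eqref{eq:good} unless $kG>\lfloor\eta d^2/k\rfloor$. By \eqref{eq:G} we also have $G\ge\Tr T\ge\Tr[T\rho]\ge\frac14$. Thus $5kG\ge kG+1>\eta d^2/k$, and
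\[
2^R=\frac{2Ld^2}G<\frac{10L^4k^2}a .
\]

(b) Let $k=1$, with $C_A$ arbitrary, and suppose that $G\le m/2$. The $m/2$ largest terms involve at most $m/2$ indices $z$. Lemma~\ref{lem:frame}, applied to these vectors alone, contradicts \eqref{eq:good}. So $G>m/2=c\,d_A$, and $R<\log d_B-\log c\le P_\eps(\rho)-\log c$.
\end{proof}

\section{Proof of main lemmas and corollaries}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:thin}}

We use stratified sampling. Put $\lambda=L-1$ and $N=\lambda d$. Since $\sum_xw_x=d$, we can tile $[0,d)$ by intervals of lengths $w_x$, labelled by $x$ and arranged in order of non-increasing $r_x$. Independently for each $i\in[N]$, pick a uniform point of $[\frac{i-1}\lambda,\frac i\lambda)$ and let $x_i$ be its label. For every function $h$,
\begin{equation}\label{eq:unbiased}
\frac1\lambda\sum_{i=1}^N\E\,h(x_i)=\sum_xw_xh(x).
\end{equation}
Define
\[
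S=\frac1\lambda\sum_{i=1}^N\kb{u_{x_i}},\qquad\Delta=(\I-S)(\I+S)^{-1},\qquad v_i=\frac{(\I+\Delta)u_{x_i}}{\sqrt\lambda}.
\]
Then $\sum_{i\le N}\kb{v_i}=4S(\I+S)^{-2}=\I-\Delta^2$. Adding the $d$ columns of $\Delta$ as further vectors gives a POVM with $Ld$ elements. Set $\xi(i)=x_i$ for $2\le i\le N$, and $\xi(y)=\bot$ for all other $y$.

By the ordering, $r_{x_{i+1}}\le\E\,r_{x_i}$ for every sample. So \eqref{eq:unbiased} gives $\sum_{i=2}^Nr_{x_i}\le\lambda\sum_xw_xr_x$, and \eqref{eq:cost} holds for every sample. It is therefore enough to prove \eqref{eq:acc} in expectation.

Let $Y=\frac1\lambda\sum_{i=2}^N\kb{u_{x_i}}\otimes T_{x_i}$ and $\bar Y=\E Y$. By \eqref{eq:unbiased}, $\E S=\I$ and $0\le T-\bar Y\le\I/\lambda$. In particular $0\le\bar Y\le\I$. Independent Hermitian matrices $Z_i$ satisfy $\E\bigl(\sum_i(Z_i-\E Z_i)\bigr)^2\le\sum_i\E Z_i^2$. Hence
\[
\E(S-\I)^2\le\I/\lambda,\qquad\E(Y-\bar Y)^2\le\I/\lambda .
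\]
We have $\Delta^2\le(S-\I)^2$ and $\Delta=\frac12(\I-S)+\frac12(\I-S)^2(\I+S)^{-1}$. Therefore
\[
\E\Delta^2\le\I/\lambda,\qquad0\le\E\Delta\le\I/(2\lambda).
\]
The left side of \eqref{eq:acc} equals $\Tr[(\I+\Delta)Y(\I+\Delta)\rho]$, where $\Delta$ acts on $A$. Since $\Delta Y\Delta\ge0$, it is at least
\[
\Tr[Y\rho]+2\operatorname{Re}\Tr[\Delta\bar Y\rho]+2\operatorname{Re}\Tr[\Delta(Y-\bar Y)\rho].
\]
The first term has expectation at least $\Tr[T\rho]-1/\lambda$. The second has expectation at least $-2\norm{\E\Delta}_\infty\ge-1/\lambda$. By the Cauchy--Schwarz inequality the third has expectation at least
\[
-2\sqrt{\E\Tr[\Delta^2\rho]\;\E\Tr[(Y-\bar Y)^2\rho]}\ge-2/\lambda .
\]
The total is at least $\Tr[T\rho]-4/\lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:thin}}

Complete each $\{\Lambda^i_x\}$ to a POVM, with $T_{\mathbf x}=0$ whenever a new outcome occurs. Refine it by spectral decomposition into elements $w^i_x\kb{u^i_x}$. Next write $T_{\mathbf x}=\int_0^1\mathbf 1[T_{\mathbf x}>u]\,du$. As $u$ varies, the family of spectral projectors $(\mathbf 1[T_{\mathbf x}>u])_{\mathbf x}$ is constant on each of finitely many intervals. Let the first sender choose such an interval with probability equal to its length and append it to her outcome. These steps leave $T$ unchanged, and every $T_{\mathbf x}$ is now a projector. With the distributions $q_i(x)=w^i_x/d_{A_i}$,
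\begin{equation}\label{eq:avg}
\Tr[T\pi]=\sum_{\mathbf x}q_1(x_1)\cdots q_s(x_s)\frac{\rank T_{\mathbf x}}{d_B}.
\end{equation}

Apply Lemma~\ref{lem:thin} to the senders in turn. For sender $i$, let $E$ consist of all other systems. The operator attached to $x_i$ is the sum of $\bigotimes_{j\ne i}\Lambda^j_{x_j}\otimes T_{\mathbf x}$ over the other outcomes, taken with the current POVMs. It lies between $0$ and $\I$. The cost $r_{x_i}$ is the average of $\rank T_{\mathbf x}/d_B$ under the current $q_j$, $j\ne i$. Replace the POVM of sender $i$ by the new one, relabel the projectors through $\xi$ (with $0$ for $\bot$), and replace $q_i$ by the uniform distribution on $[Ld_{A_i}]$.

By \eqref{eq:acc}, each step lowers the acceptance probability by at most $4/(L-1)$. By \eqref{eq:cost}, it does not increase the right side of \eqref{eq:avg}. After $s$ steps all $q_i$ are uniform. \qed

\subsection{Proof of Lemma~\ref{lem:decoy}}

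Let $K=F_1A_1'\dots F_tA_t'$, where each flag $F_j$ has basis $\ket0,\dots,\ket{L-1}$ and $A_j'\cong A$. Since $\Gamma$ is a POVM, the map
\[
\ket0\ket\psi\mapsto\sum_y\langle v_y|\psi\rangle\ket y
\]
is an isometry. It extends to a unitary $W:F_jA_j'\to Y_j$, because both sides have dimension $Ld_A$.

First apply the following unitary, controlled on the flags. If some flag is $0$ and $j$ is the first such index, swap $A$ with $A_j'$. Otherwise do nothing. Then apply $W$ to every pair $F_jA_j'$, and rename $A$ as $A_g$.

The flags start in a uniform mixture of basis states, independent of everything else. Let $\mathcal N_0$ be the channel conditioned on no flag being $0$, an event of probability $(1-1/L)^t$. For $j\ge1$, let $\mathcal N_j$ be the channel conditioned on the first $0$ being at position $j$. In that case, after the swap, $F_j$ is in the state $\ket0$ and $A_j'$ holds the input. So $W$ followed by dephasing performs $\Gamma$ on the input and writes the outcome in $Y_j$. \qed

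\subsection{Proof of Lemma~\ref{lem:frame}}

Let $J$ consist of the first $d$ columns of a Haar-random $m\times m$ unitary, and put $\gamma=1/(128L)$. By adding zero vectors we may assume $n=mk/2$. The matrix $\Phi$ with columns $\phi_z$ is a contraction.

Let $\mathcal Z_\Omega$ be the space of $mk\times n$ matrices whose entry in row $(j,i)\in[m]\times[k]$ and column $z$ vanishes unless $(j,z)\in\Omega$. Its complex dimension is $k|\Omega|$. Put $f(Z)=\norm{(J^\dagger\otimes\I)Z}_1$. For nonempty $\Omega$,
\begin{equation}\label{eq:dual}
\Bigl(\sum_{(j,z)\in\Omega}\norm{(\bra jJ\otimes\I)\ket{\phi_z}}^2\Bigr)^{1/2}=\max_Z\bigl|\Tr[Z^\dagger(J\otimes\I)\Phi]\bigr|\le\max_Zf(Z),
\end{equation}
where the maxima run over $Z\in\mathcal Z_\Omega$ with $\norm Z_2=1$.

\begin{claim}\label{claim}
Every fixed $mk\times n$ matrix $Z$ with $\norm Z_2=1$ satisfies $\E f(Z)\le(1-4\gamma)\sqrt{dk/L}$.
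\end{claim}

\begin{proof}
By unitary invariance, $\E[JJ^\dagger XJJ^\dagger]=\alpha X+\beta\Tr[X]\,\I$ for all $X$ on $\C^m$. Taking $X=\I$ gives $\alpha+\beta m=d/m$. Taking the trace of the linear map gives $\alpha m^2+\beta m=d^2$. So
\[
\alpha=\frac\theta L,\qquad\theta:=\frac{dm-1}{m^2-1}\in\Bigl[\frac1{2L},1\Bigr].
\]
For $X$ on $\C^m\otimes\C^k$ write $X_J=(J^\dagger\otimes\I)X(J\otimes\I)$, and let $\Tr_1$ be the trace over $\C^m$. If $\Tr_1Y=0$ and $Y'$ acts on $\C^k$, then
\begin{equation}\label{eq:mom}
\E\Tr[X_JY_J]=\alpha\Tr[XY],\qquad\E\Tr[X_J(\I\otimes Y')]=\tfrac1L\Tr[X(\I\otimes Y')].
\end{equation}

The state $\omega=ZZ^\dagger$ has rank at most $mk/2$. So there is a Hermitian $O$ with $O^2=\I$, $\Tr O=0$ and $O\omega=-\omega$. Write $O=O_0+\I\otimes O_1$ with $O_1=\frac1m\Tr_1O$. Then $\Tr_1O_0=0$, $\Tr O_1=0$ and $\norm{O_1}_\infty\le1$. On $\C^d\otimes\C^k$ define
\[
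M=(O_0)_J+\theta\,\I\otimes O_1=O_J-(1-\theta)\,\I\otimes O_1 .
\]
We have $\norm M_\infty\le2$. By \eqref{eq:mom}, $\E\Tr M=0$, $\E\Tr\omega_J=1/L$, and
\begin{align*}
\E\Tr[\omega_JM]&=\alpha\Tr[\omega O]=-\theta/L,\\
\E\Tr M^2&=\alpha\bigl(\Tr O_0^2+\theta m\Tr O_1^2\bigr)\le\alpha\Tr O^2=\theta dk .
\end{align*}
Let $H=\I+M/4$. Then $H\ge\I/2$ and $H^{-1}\le\I-M/4+M^2/8$. H\"older's inequality gives
\[
f(Z)\le\norm{H^{-1/2}}_2\,\norm{H^{1/2}(J^\dagger\otimes\I)Z}_2=\sqrt{\Tr H^{-1}\;\Tr[\omega_JH]}.
\]
By the Cauchy--Schwarz inequality,
\[
(\E f(Z))^2\le dk\Bigl(1+\frac\theta8\Bigr)\cdot\frac1L\Bigl(1-\frac\theta4\Bigr)\le\frac{dk}L\Bigl(1-\frac\theta{16}\Bigr)^2 .
\]
The claim follows since $\theta/16\ge4\gamma$.
\end{proof}

For $\norm Z_2=1$, the quantity $f(Z)$ is a $\sqrt k$-Lipschitz function of the unitary, because $\norm{((J-J')^\dagger\otimes\I)Z}_1\le\sqrt k\,\norm{J-J'}_2$. Claim~\ref{claim} and Fact~\ref{fact:haar} give
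\begin{equation}\label{eq:tail}
\Pr\bigl[f(Z)>(1-3\gamma)\sqrt{dk/L}\bigr]\le e^{-\gamma^2d^2/12}.
\end{equation}

If $k>\eta d^2$ then $\Omega$ is empty and there is nothing to prove. For each smaller $k$ it suffices to treat sets of size exactly $\ell=\lfloor\eta d^2/k\rfloor$. There are at most $(em^2k/\ell)^\ell$ of them. For each one choose a $\gamma$-net of the unit sphere of $\mathcal Z_\Omega$ with at most $(3/\gamma)^{2k\ell}$ points. The function $\ell\mapsto\ell\ln(em^2k/\ell)$ increases for $\ell\le m^2k$. So, for this $k$, the natural logarithm of the total number of net points is at most
\[
\frac{\eta d^2}k\ln\frac{eL^2k^2}\eta+2\eta d^2\ln\frac3\gamma\le\eta d^2\ln\frac{9e^2L^2}{\eta\gamma^2}=\frac{a\,d^2}{L^3}\ln\frac{(384e)^2L^7}a .
\]
For a small enough absolute constant $a$, this is at most $\gamma^2d^2/24$ for every $L$. There are at most $d^2$ values of $k$. The probability that the event in \eqref{eq:tail} occurs for some net point is therefore at most $d^2e^{-\gamma^2d^2/24}$, which is less than $1$ for large $d$.

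Fix a $J$ for which it occurs for no net point. Since $f$ is a seminorm, on each unit sphere we have
\[
\max_Zf(Z)\le\frac{1-3\gamma}{1-\gamma}\sqrt{dk/L}\le(1-2\gamma)\sqrt{dk/L}.
\]
Now square \eqref{eq:dual} and use $(1-2\gamma)^2\le1-\frac1{64L}$. \qed

\section{Conclusion}\label{sec:concl}

With unbounded one-way communication, the distillable local purity of a single copy equals the one-way hypothesis-testing relative entropy against white noise, up to a shift $\delta$ of the error and $O(\log\frac2\delta)$ qubits. Within this accuracy borrowed pure states give no advantage when maximally mixed ancillas are free. Without mixed ancillas, a bounded number of borrowed qubits can raise the yield by an unbounded amount.

We have not treated the trade-off with a bounded message studied in \cite{KD,BCJNS}, nor two-way protocols. We do not know whether the long message in Theorem~\ref{thm:main}(ii) is necessary. The coefficient of $\log\frac1\delta$ in the worst-case loan of a unitary code is located only between $\frac12$ and $1$. Finally, Theorem~\ref{thm:lower} is a one-shot statement. It leaves open whether the rate \eqref{eq:dev} can be reached with no ancilla of either kind when $\rho^A$ is maximally mixed.

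\appendix

\section{Preliminaries}

We write $\norm\cdot_p$ for the Schatten norms and call $\norm{\sqrt\rho\sqrt\sigma}_1$ the fidelity. The first fact is the usual purity concentration step (compare \cite[Lemma~1]{Dev} and \cite{GMN}), in a form that needs no divisibility assumption.

\begin{fact}\label{fact:conc}
Let $Q\ne0$ be a projector on $E$, and put $q=\rank Q/d_E$. There are a maximally mixed register $K$ and a unitary $EK\to B_pB_g$ with $d_{B_p}\ge1/(2q)$, such that on every input $\omega^E$ the output satisfies $\bra0\sigma^{B_p}\ket0\ge\Tr[Q\omega]$.
\end{fact}

\begin{proof}
Take $d_K=d_{B_p}=\lfloor1/q\rfloor$ and $d_{B_g}=d_E$. The projector $Q\otimes\I^K$ has rank at most $d_E$, so some unitary maps its range into $\ket0^{B_p}\otimes B_g$.
\end{proof}

\begin{fact}[Gentle operator lemma, see \cite{Wil}]\label{fact:gentle}
If $\rho$ is a state and $\Pi$ is a projector with $\Tr[\Pi\rho]\ge1-\eta$, then $\norm{\rho-\Pi\rho\Pi}_1\le2\sqrt\eta$.
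\end{fact}

\begin{fact}[{\cite[Corollary~17]{MM}}]\label{fact:haar}
Let $F$ be a real function on the $m\times m$ unitary group that is $\mu$-Lipschitz in the Hilbert--Schmidt norm. Under the Haar measure, $\Pr[F\ge\E F+u]\le e^{-mu^2/(12\mu^2)}$ for all $u>0$.
\end{fact}

The last two facts are used only for Corollary~\ref{cor:iid}.

\begin{fact}[{\cite[Theorem~2]{Dev}; \cite{KW,HHT}}]\label{fact:dev}
For every $\eps>0$ there are unitary codes for $\rho^{\otimes n}$ with error at most $\eps$ and rate at least $n\kappa_\infty(\rho)-o(n)$. If $\psi^{ABE}$ purifies $\rho^{AB}$, then $\kappa_\infty(\rho)=\log d_Ad_B-H(A)_\rho-E_C(\psi^{BE})$, where $E_C$ is the entanglement cost.
\end{fact}

The second statement is \eqref{eq:dev} combined with the Koashi--Winter identity $\max_\Lambda I(X:B)=H(B)-E_F(\psi^{BE})$ and the formula for $E_C$ as the regularized entanglement of formation $E_F$.

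\begin{fact}[{\cite[Theorem~8]{WBKBK}; see also \cite[Theorem~3.1]{Sch}}]\label{fact:ec}
Let $\omega$ be a bipartite state and let $0\le r<E_C(\omega)$. The largest fidelity between $\omega^{\otimes n}$ and a state prepared by LOCC from a maximally entangled state of rank at most $2^{nr}$ tends to zero as $n\to\infty$.
\end{fact}

\section{Entropic quantities and the earlier bound}\label{app:ent}

The smoothed support max-entropy $\Hs^\eta(A)_\rho$ is the logarithm of the least rank of a projector $\Pi$ with $\Tr[\Pi\rho^A]\ge1-\eta$. Further,
\[
D_H^\eps(\rho\|\sigma)=-\log\min\{\Tr[T\sigma]:0\le T\le\I,\ \Tr[T\rho]\ge1-\eps\},
\]
and $I_H^\eps(X:B)=D_H^\eps(\rho^{XB}\|\rho^X\otimes\rho^B)$.

\begin{proposition}\label{prop:old}
Let $\eps,\eta>0$ satisfy $2\eps+12\eta<1$. For every POVM $\Lambda^{A\to X}$,
\[
P_{2\eps+12\eta}(\rho)\ge\log d_Ad_B-\Hs^\eta(A)_\rho-\Hs^\eta(B)_\rho+I_H^\eps(X:B)-2\log\frac1\eta .
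\]
\end{proposition}

\begin{proof}
Put $D_A=2^{\Hs^\eta(A)}$, and let $\Pi_A$ be the spectral projector of $\rho^A$ for the eigenvalues that are at least $\eta/D_A$. Then $\Pi_A\le(D_A/\eta)\rho^A$. The $D_A$ largest eigenvalues have mass at least $1-\eta$, and those among them below $\eta/D_A$ have mass at most $\eta$. So $\Tr[\Pi_A\rho^A]\ge1-2\eta$. Define $D_B$ and $\Pi_B$ in the same way, and let $\Pi=\Pi_A\otimes\Pi_B$. Then $\Tr[\Pi\rho]\ge1-4\eta$.

Let $\sum_x\kb x\otimes T_x$ be optimal for $I_H^\eps(X:B)$, and put $T=\sum_x\Lambda_x\otimes T_x$. The operator $\Pi T\Pi$ is a one-way test, and
\[
\Tr[\Pi T\Pi]\le\frac{D_AD_B}{\eta^2}\Tr[T(\rho^A\otimes\rho^B)]=\frac{D_AD_B}{\eta^2}\,2^{-I_H^\eps(X:B)}.
\]
By the triangle inequality its rejection probability is
\[
\Tr[(\I-\Pi)\rho]+\norm{\sqrt{\I-T}\,\Pi\sqrt\rho}_2^2\le4\eta+\bigl(\sqrt\eps+\sqrt{4\eta}\bigr)^2\le2\eps+12\eta.\qedhere
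\]
\end{proof}

Together with Theorem~\ref{thm:main} for $\delta=\eta$, this yields a rate of the form \eqref{eq:cnb} with error at most $2\eps+13\eta$, whenever that number is below one.

\end{document}
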